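\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\RL}{\mathsf{RL}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\FO}{\mathsf{FO}^2}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\rs}{\mathsf{s}}
\newcommand{\comp}{\mathbin{;}}
\newcommand{\conv}{^{\smallsmile}}
\newcommand{\pat}{\mathrm{pat}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\Since}{\mathbin{\mathsf{S}}}
\newcommand{\tl}{\vartriangleleft}
\newcommand{\EES}{\textup{2-\textsc{ExpSpace}}}

\title{A Decision Procedure for a Relational Logic with Entailment and One $k$-Transitive Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We introduce a fragment $\LS$ of the relational logic $\RL(\one,\one')$ in which the left subterm of every composition is \emph{simple}, that is, built from variables and constants by Boolean operators, converse, and composition with $\one$. We consider entailment from equations between simple terms together with finitely many inclusions $\rr^k\subseteq\rr$ for one variable $\rr$. We prove that it is decidable in doubly exponential space, both over all models and over finite models. Equivalently, satisfiability and finite satisfiability of two-variable first-order logic with one relation subject to such inclusions are in \EES. Decidability was previously known for a transitive relation, the case $k=2$. The proof transforms an arbitrary model into one of bounded linear width.

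Both entailment problems become undecidable if the left sides of the inclusions may be compositions of $\rr$ and its converse.
\end{abstract}

\section{Introduction}

Many modal and description logics can be translated into the logic of binary relations $\RL(\one)$, or into its extension $\RL(\one,\one')$ with the identity, and then treated by one deduction system \cite{OG11}. These relational logics are undecidable \cite{TG87}. One therefore looks for decidable fragments, usually by restricting composition.

Dual tableau-based decision procedures are given in \cite{CNO11} for fragments with restricted composition, and in \cite{GHM14,CGN14} for fragments with reflexive and transitive relational constants. Our starting point is the theorem of Cantone, Nicolosi Asmundo, and Or{\l}owska \cite{CNO18} that validity is decidable in the fragment $(\{\one,\cup,\cap\}\comp\_)$. There, the left subterm of a composition is either $\one$ or is built from variables by union and intersection.

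The motivation of \cite{CNO18} is \emph{entailment}, which lets one state properties of relations as premises instead of designing rules for them. Their fragment covers disjointness premises such as $\rr\subseteq-(\rs_1\cup\rs_2)$. As further goals they name positive inclusions, converse, identity, and the premises $\rs\comp\rs\subseteq\rs$ and $\rr\comp\rr\comp\rr\subseteq\rr$. The last two arise in logics of incomplete information \cite{DOV99}.

Some of these goals are met by results on $\FO$, first-order logic with equality and two variables. Boolean operators, converse, and identity are covered by the decidability of $\FO$ in \textsc{NExpTime} \cite{GKV97}. With two transitive relations $\FO$ is undecidable \cite{Kie05,PT20}, and the case of one transitive relation was open for a long time. Szwast and Tendera \cite{ST18} decided a fragment of it, Pratt-Hartmann \cite{PH18} placed finite satisfiability in 3-\textsc{NExpTime}, and Michaliszyn \cite{Mic26} recently placed satisfiability in \EES. The last two results are the closest to ours. We know of no decidability result for $\FO$ with the premise $\rr^k\subseteq\rr$ for any $k\geq3$.

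In this paper we treat all such premises. We define a fragment $\LS$ that contains $(\{\one,\cup,\cap\}\comp\_)$ and whose left subterms, called simple terms, may also contain complement, converse, identity, and composition with $\one$. The premises are equations between simple terms and inclusions $\rr^k\subseteq\rr$, for one variable $\rr$ and all $k$ in a finite set $K$ given with the input. The variable $\rr$ may occur anywhere. We prove that entailment and finite entailment are in \EES, as are the corresponding satisfiability problems for $\FO$ (Theorem~\ref{thm:main}). The bound of \cite{Mic26} is the case of unrestricted models with $K=\{2\}$. Other variables may have inclusions of their own if they are used only as modalities (Corollary~\ref{cor:modal}). On the other hand, a fixed finite set of inclusions $W\subseteq\rr$, where each $W$ is a composition of $\rr$ and $\rr\conv$, makes both problems undecidable (Theorem~\ref{thm:undec}).

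The proofs in \cite{ST18,Mic26} duplicate parts of a model, joining the copies by edges when the sentence requires it. This step fails for $k\geq3$, where the lengths of walks matter. For instance, under $\rr^3\subseteq\rr$ a path $a\to b\to c$ needs no edge from $a$ to $c$, but splitting $b$ into $b\to b'$ forces one. We prove instead that every model can be replaced by one of bounded linear width (Theorem~\ref{thm:width}), in a construction that never joins two copies of a vertex. The resulting procedure is a reduction to temporal logic, not a dual tableau.

Several ingredients have precedents. The separation of extremal parts of a model from the rest, and the removal of unneeded edges, go back to \cite{PH18}. A sequence of bounded sets of witnesses is used in \cite{ST18}. Edges forced along a linear extension, the classification of cliques by pairs of types, and a final appeal to temporal logic occur in \cite{Mic26}. The numbering in Lemma~\ref{lem:spec} adapts the chromatic models of \cite{PH05}, the edges (E4) below are a form of modal filtration, and countermodels of finite width are studied in general in \cite{FLOR23}.

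Sect.~\ref{sec:logic} recalls the logic, and Sect.~\ref{sec:tools} collects the combinatorial tools. Sect.~\ref{sec:fragment} defines the fragment and the procedure and proves termination and correctness. Sect.~\ref{sec:further} examines other premises, and Sect.~\ref{sec:conclusions} lists some remaining questions.

\section{The Relational Logic $\RL(\one,\one')$ and Entailment}\label{sec:logic}

\emph{Relational terms} are generated from variables $\rr,\rs,\dots$ and the constants $\one$ and $\one'$ by the operators $-$, $\cup$, $\cap$, $\comp$, and ${}\conv$. A \emph{model} has a nonempty universe and assigns a binary relation to each variable. The constants denote the universal relation and the identity. The operators denote complement, union, intersection, composition, and converse. We write $R^k$ for the composition of $k$ copies of $R$.

A \emph{formula} has the form $xRy$, where $x$ and $y$ are distinct object variables. It is \emph{true} in a model if $R$ denotes the universal relation. A \emph{premise} is an equation $R=\one$. An inclusion $R\subseteq S$ abbreviates the premise $-R\cup S=\one$, and an equation $R=S$ abbreviates two inclusions.

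Premises $R_1=\one,\dots,R_n=\one$ \emph{entail} $xPy$ if $xPy$ is true in every model satisfying them. This amounts to the validity of
\[
x\bigl((\one\comp-(R_1\cap\dots\cap R_n)\comp\one)\cup P\bigr)y .
\]
\emph{Finite entailment} is defined in the same way over finite models.

\section{Useful Notions and Properties}\label{sec:tools}

A \emph{graph} is a pair $(A,r)$ with $A\neq\emptyset$ and $r\subseteq A\times A$. It may be infinite and may have loops. Walks may repeat vertices and may have length $0$. The \emph{pattern} $\pat(x,y)$ of two distinct vertices is $\perp$, $\to$, $\leftarrow$, or $\leftrightarrow$, according as $r$ contains neither of $(x,y)$ and $(y,x)$, only the first, only the second, or both.

\subsubsection{Specifications.}
Our $\FO$-sentences use equality and unary and binary predicates, among them $\rr$. From any sentence one computes in polynomial time its Scott normal form
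\begin{equation}\label{eq:scott}
\forall x\forall y\,\psi_0\ \wedge\ \bigwedge_{i=1}^m\forall x\exists y\,\psi_i ,
\end{equation}
where $m\geq1$ and the $\psi_i$ are quantifier-free. The normal form implies the sentence, and every model of the sentence expands to a model of the normal form (see \cite{GKV97}). We first remove all binary predicates other than $\rr$, without changing the graph.

A \emph{specification} $\Sigma$ of rank $m$ consists of:
\begin{itemize}
\item a finite set $\Gamma$ of \emph{colours}, some of which are \emph{loop colours};
\item a set of \emph{allowed} triples $(\gamma,\pi,\gamma')$, closed under reversal, where $\gamma,\gamma'\in\Gamma$ and $\pi$ is a pattern;
\item for each colour, a list of at most $m$ \emph{demands} $(\pi,\Gamma')$, where $\pi$ is a pattern and $\Gamma'\subseteq\Gamma$.
\end{itemize}
A \emph{$\Sigma$-graph} is a graph with a colouring $\col:A\to\Gamma$ such that:
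\begin{description}
\item[(S1)] a vertex has a loop if and only if it has a loop colour;
\item[(S2)] $(\col(x),\pat(x,y),\col(y))$ is allowed for all distinct $x,y$;
\item[(S3)] if the demands of $\col(x)$ are $(\pi_1,\Gamma_1),\dots,(\pi_l,\Gamma_l)$, then $x$ has pairwise distinct \emph{witnesses} $y_1,\dots,y_l\neq x$ with $\pat(x,y_j)=\pi_j$ and $\col(y_j)\in\Gamma_j$.
\end{description}

\begin{lemma}\label{lem:spec}
From a sentence \eqref{eq:scott} one can compute in exponential time a specification $\Sigma$ of rank $m$ such that a graph expands to a model of \eqref{eq:scott} if and only if it can be coloured as a $\Sigma$-graph.
\end{lemma}
\begin{proof}
A 1-type is a complete atomic description of one element, and a 2-type is one of two distinct elements. A 2-type is \emph{legal} if it satisfies $\psi_0(x,y)\wedge\psi_0(y,x)$.

A colour consists of a 1-type $\eta$ satisfying $\psi_0(x,x)$, a \emph{number} $c\in\{0,\dots,2m^2\}$, and a list $(\theta_1,c_1),\dots,(\theta_l,c_l)$ with $l\leq m$. The $c_j$ are numbers, and the $\theta_j$ are legal 2-types whose first element has 1-type $\eta$. For each $i\geq1$ we require that $\eta$ satisfy $\psi_i(x,x)$ or that some $\theta_j$ satisfy $\psi_i(x,y)$. The colour is a loop colour if $\eta$ contains $\rr(x,x)$. A triple is allowed if some legal 2-type has its 1-types and its pattern.

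The $j$-th demand of this colour asks for the pattern of $\theta_j$ and for a colour $\gamma'$ with three properties. Its 1-type is that of the second element of $\theta_j$, its number is $c_j$, and every entry of its list with number $c$ has the reverse of $\theta_j$ as its 2-type.

Take a model. For each $x$ choose a set $W(x)\not\ni x$ of at most $m$ elements such that, for each $i\geq1$, $\psi_i(x,y)$ holds for some $y\in W(x)\cup\{x\}$. Join $x$ to every $z\neq x$ that lies in $W(y)$ for some $y\in W(x)$. There are at most $m^2$ such $z$, so every finite subgraph of this auxiliary undirected graph has a vertex of degree at most $2m^2$. By compactness we can assign numbers so that joined elements get different ones. Colour $x$ by its 1-type, its number, and the list recording, for each $y\in W(x)$, the 2-type of $(x,y)$ and the number of $y$. If $y\in W(x)$ and $z\in W(y)$ has the number of $x$, then $z=x$. Hence the members of $W(x)$ are witnesses for $x$. Conditions (S1) and (S2) are clear.

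Conversely, take a $\Sigma$-graph. Give each $x$ the 1-type in its colour, and give $(x,y_j)$ the 2-type $\theta_j$, where $y_j$ is the $j$-th witness of $x$. A pair receives at most one 2-type from each of its members. If $x$ is also a witness of $y_j$, then the relevant entry in the list of $y_j$ carries the number of $x$. Its 2-type is therefore the reverse of $\theta_j$, and the two assignments agree. By (S2), all other pairs can be given legal 2-types with their patterns. This yields a model of \eqref{eq:scott}. \qed
\end{proof}

\subsubsection{$K$-transitive graphs.}
Let $K$ be a nonempty finite set of integers $k\geq2$, and put $e=\max K-1$. A relation $r$, or its graph, is \emph{$K$-transitive} if $r^k\subseteq r$ for all $k\in K$. Let
\[
\Lambda=\{1+(k_1-1)+\dots+(k_j-1): j\geq0,\ k_1,\dots,k_j\in K\}.
\]
By induction on $j$, a $K$-transitive $r$ satisfies $r^\ell\subseteq r$ for all $\ell\in\Lambda$. Moreover $1+e\mathbb N\subseteq\Lambda$, and
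\begin{equation}\label{eq:subst}
i+1\in\Lambda\ \text{ and }\ \ell\in\Lambda\quad\text{imply}\quad i+\ell\in\Lambda .
\end{equation}
So for $k\in K$ a sum of $k$ members of $\Lambda$ is in $\Lambda$. It follows that the \emph{closure} $\bigcup_{\ell\in\Lambda}E^\ell$ of any relation $E$ is $K$-transitive.

The \emph{residuals} of $\Lambda$ are the sets $\Lambda_i=\{j\in\mathbb N:i+j\in\Lambda\}$, for $i\in\mathbb N$. The least member of $\Lambda$ in a residue class modulo $e$ has fewer than $e$ summands $k-1$, since otherwise a nonempty subsum divisible by $e$ could be deleted. It is therefore at most $e^2$. Hence $\Lambda_i=\Lambda_{i+e}$ for $i\geq e^2$, and there are at most $e^2+e$ residuals.

A \emph{cell} is a strongly connected component. It is \emph{trivial} if it is a single vertex without a loop. The \emph{period} $d$ of a nontrivial cell is the greatest common divisor of the lengths of its closed walks. As is well known, its vertices can be given \emph{phases} in $\mathbb Z_d$ so that each of its edges raises the phase by $1$. Between any two of its vertices there are then walks of all sufficiently large lengths congruent modulo $d$ to the difference of their phases.

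\begin{lemma}\label{lem:cells}
In a $K$-transitive graph all periods divide $e$. Every $K$-transitive $\Sigma$-graph has an induced subgraph which is a $K$-transitive $\Sigma$-graph with cells of size at most $e(m+1)|\Gamma|$.
\end{lemma}
\begin{proof}
A nontrivial cell contains a walk of length $e+1$, and an edge leads from its first vertex to its last. Thus $e+1\equiv1\pmod d$.

Two vertices with the same cell and phase are consequently joined, in both directions, by walks whose lengths are multiples of $e$. As $1+e\mathbb N\subseteq\Lambda$, they have the same in-neighbours and the same out-neighbours. Classify the vertices of nontrivial cells by cell, phase, and colour, and cut each class with more than $m+1$ members down to $m+1$. A vertex and its witnesses are at most $m+1$ vertices, so deleted witnesses can be replaced by unused members of their classes. The remaining conditions pass to induced subgraphs. \qed
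\end{proof}

\subsubsection{Width and words.}
Let $\prec$ be a linear order on the vertices of a graph. For $x,x'\prec t$, write $x\equiv_t x'$ if $\pat(x,y)=\pat(x',y)$ for all $y\succeq t$. The graph has \emph{width at most $N$} if, for some $\prec$, each $\equiv_t$ has at most $N$ classes. This is a variant of linear clique-width.

We encode such graphs by keeping the classes in \emph{registers} $1,\dots,N+1$. A \emph{word} is an arbitrary linear order of positions, each carrying a letter of one of two kinds:
\begin{itemize}
\item a \emph{vertex letter} $(\gamma,\rho)$, where $\gamma\in\Gamma$ and $\rho$ maps registers to patterns;
\item a \emph{move} $\mu$, which maps registers to registers and satisfies $\mu(a)\leq a$.
\end{itemize}
A \emph{thread} of a vertex position $x$ consists of finitely many positions $x=t_0<\dots<t_l$ and registers $N+1=a_0>\dots>a_l$. For $j\geq1$, position $t_j$ must carry a move sending $a_{j-1}$ to $a_j$. All moves strictly between $t_j$ and $t_{j+1}$ (after $t_l$, if $j=l$) must fix $a_j$, and on that interval we say that $x$ \emph{is in register} $a_j$. A position has at most one thread.

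A word is \emph{well formed} if it has a vertex position and every vertex position has a thread. It then \emph{encodes} a coloured graph on its vertex positions. If $y$ carries $(\gamma,\rho)$, then $y$ has colour $\gamma$, and $\pat(x,y)=\rho(a)$ for every earlier $x$ that is in register $a$ at $y$. Loops are given by (S1).

\begin{lemma}\label{lem:words}
Every $\Sigma$-graph of width at most $N$ is encoded by a well-formed word, which is finite if the graph is finite.
\end{lemma}
\begin{proof}
We first find numbers $\nu(x,t)\in\{1,\dots,N\}$, for $x\prec t$, such that $\nu(x,t)$ is nonincreasing in $t$, and $\nu(x,t)=\nu(x',t)$ if and only if $x\equiv_t x'$. By compactness it suffices to do so for $x,x',t$ in a finite set $F$. Order the $\equiv_t$-classes that meet $F$ by their least members in $F$, and let $\nu(x,t)$ be the rank of the class of $x$. When $t$ grows, old classes can only merge, and new vertices come after all old ones. So the rank does not increase.

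Put $\nu(x,x)=N+1$. The word has a position for each vertex and one for each \emph{cut} $(L,R)$, that is, each partition of the vertices into a nonempty initial segment and a nonempty final segment. Positions are ordered in the natural way. The letter at a vertex $y$ has the colour of $y$ and satisfies $\rho(\nu(x,y))=\pat(x,y)$ for $x\prec y$. The move at $(L,R)$ sends
\[
\min\{\nu(x,t):t\in L,\ t\succeq x\}\quad\text{to}\quad\max\{\nu(x,t):t\in R\}
\]
for each $x\in L$, and fixes the other registers. This is well defined. Indeed, if $x$ and $x'$ give the same minimum, then $\nu(x,t)=\nu(x',t)$ for some $t\in L$, and hence for all later $t$.

The function $\nu(x,\cdot)$ drops at finitely many cuts. These form a thread of $x$, along which $x$ is in register $\nu(x,y)$ at each later vertex $y$. \qed
\end{proof}

Words will be described in propositional temporal logic with the strict operators until ($\Until$) and since ($\Since$). Satisfiability in this logic over the class of all linear orders is in \textsc{PSpace} \cite{Rab12}. The same holds over finite linear orders, where one guesses the truth values of the subformulae position by position, as in \cite{SC85}.

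\section{The Fragment $\LS$ and its Decision Procedure}\label{sec:fragment}

The \emph{simple terms} $B$ and the terms $P$ of the \emph{left-simple fragment} $\LS$ are defined by the following grammar, where $\rs$ ranges over all relational variables:
\begin{align*}
B&::=\rs\mid\one\mid\one'\mid-B\mid B\cup B\mid B\cap B\mid B\conv\mid B\comp\one,\\
P&::=B\mid-P\mid P\cup P\mid P\cap P\mid B\comp P .
\end{align*}
Every term of the fragment $(\{\one,\cup,\cap\}\comp\_)$ of \cite{CNO18} is an $\LS$-term.

\begin{definition}
An \emph{instance} consists of a formula $xPy$ with $P$ in $\LS$, finitely many premises $B=\one$ with $B$ simple, and the premises $\rr^k\subseteq\rr$ for one variable $\rr$ and all $k\in K$. The members of $K$ may be written in binary.
\end{definition}

For example, $\rr^3\subseteq\rr$ may be combined with $\rr\conv\subseteq\rr$, $\rr\subseteq-\one'$, $\rs_1\cup\rs_2\subseteq\rr$, and $(-\rr\cap\rs_3\conv)\comp\one=\one$. Validity without premises is covered by taking for $\rr$ a variable that does not occur in $P$.

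\begin{lemma}\label{lem:translation}
The following problems reduce to each other in polynomial time, with $K$ unchanged, and so do their versions for finite models:
\begin{itemize}
\item[(i)] the premises of an instance do not entail its formula;
\item[(ii)] an $\FO$-sentence has a model in which $\rr$ is $K$-transitive.
\end{itemize}
\end{lemma}
\begin{proof}
A simple term $B$ is defined by an $\FO$-formula $\widehat B(x,y)$: converse exchanges the two variables, $B\comp\one$ becomes $\exists y\,\widehat B(x,y)$, and the other cases are immediate. Let $o$ be a new unary predicate, which will mark the value of $y$. Translate $\LS$-terms into formulae $P^*(x)$, respecting the Boolean operators, by
\[
B^*(x)=\exists y\,(o(y)\wedge\widehat B(x,y)),\qquad (B\comp P)^*(x)=\exists y\,(\widehat B(x,y)\wedge P^*(y)).
\]
The sentence for an instance says that exactly one element satisfies $o$, that $\exists x\,\neg P^*(x)$, and that $\forall x\forall y\,\widehat B(x,y)$ for each simple premise $B=\one$.

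Conversely, take a sentence \eqref{eq:scott}. Replace each unary atom $u(x)$ by $u(x,x)$, with $u$ now binary. An atom $\rs(x,x)$ is defined by $(\rs\cap\one')\comp\one$, and $\rs(y,y)$ by the converse of this term. So each $\psi_i$ is defined by a simple term $B_i$. Take the premises $B_0=\one$ and $B_i\comp\one=\one$ for $i\geq1$, and the formula $x(-\one)y$. \qed
\end{proof}

\subsection{The Decision Procedure}\label{sec:procedure}

Given an instance, we proceed as follows.
\begin{enumerate}
\item Compute the sentence of Lemma~\ref{lem:translation}.
\item Compute its normal form and the specification $\Sigma$ of Lemma~\ref{lem:spec}.
\item Put $N=2^{(2^me|\Gamma|)^{c_0}}$, where $c_0$ is the absolute constant of Theorem~\ref{thm:width}, and construct the temporal formula $\Theta$ defined below.
\item Report entailment if and only if $\Theta$ is unsatisfiable over all linear orders. Report finite entailment if and only if it is unsatisfiable over finite linear orders.
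\end{enumerate}

Letters are coded by propositional variables for the kind of the letter, for the colours, and for the statements $\rho(a)=\pi$ and $\mu(a)=a'$. Let $\mathit{fix}_a$ say that the current letter is a vertex letter or a move fixing $a$. The existence of a thread is expressed by $\mathit{Th}_{N+1}$, where
\[
\mathit{Th}_a=\neg(\top\Until\neg\mathit{fix}_a)\ \vee\ \bigvee_{a'<a}\mathit{fix}_a\Until\bigl(\mu(a)=a'\wedge\mathit{Th}_{a'}\bigr).
\]

Put $g=\max(m+1,e+2)$. A \emph{diagram} is a coloured graph $\Delta$ on $\{1,\dots,l\}$, with $1\leq l\leq g$, that satisfies (S1). We associate an automaton with $\Delta$. Its states are the tuples $q=(a_1,\dots,a_j)$ of registers with $0\leq j\leq l$. A move acts on a state coordinatewise. A vertex letter $(\gamma,\rho)$ may leave the state unchanged. It may also append $N+1$, provided that $j<l$, that vertex $j+1$ of $\Delta$ has colour $\gamma$, and that $\rho(a_i)$ is the pattern of $(i,j+1)$ in $\Delta$ for all $i\leq j$.

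Let $\delta_{q,q'}$ be a propositional formula describing the letters that can lead from $q$ to $q'$. Put $\mathit{Past}_q=\top$ if $q$ is empty, and $\mathit{Fut}_q=\top$ if $q$ has length $l$. In the other cases put
\[
\mathit{Past}_q=\bigvee_{q'}\delta_{q,q}\Since(\delta_{q',q}\wedge\mathit{Past}_{q'}),\qquad
\mathit{Fut}_q=\bigvee_{q'}\delta_{q,q}\Until(\delta_{q,q'}\wedge\mathit{Fut}_{q'}),
\]
where $q'$ ranges over the predecessors, respectively the successors, of $q$ other than $q$. Each change of state lengthens the tuple or lowers its sum, so these recursions are well founded. Finally, let
\[
\mathit{Occ}_{\Delta,i}=\bigvee_{|q|=i-1,\ |q'|=i}\mathit{Past}_q\wedge\delta_{q,q'}\wedge\mathit{Fut}_{q'} .
\]
The formula $\Theta$ says that every position codes a letter, that there is a vertex position, and that every vertex position satisfies:
\begin{itemize}
\item $\mathit{Th}_{N+1}$;
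\item $\neg\mathit{Occ}_{\Delta,1}$ for each diagram $\Delta$ that violates (S2) or is not $K$-transitive;
\item $\mathit{Occ}_{\Delta,i}$ for some $\Delta$ and $i$ such that vertex $i$ has witnesses in $\Delta$ as in (S3).
\end{itemize}

\begin{lemma}\label{lem:theta}
The formula $\Theta$ holds exactly in the well-formed words that encode $K$-transitive $\Sigma$-graphs.
\end{lemma}
\begin{proof}
The formula $\mathit{Th}_{N+1}$ restates the definition of a thread, so consider a well-formed word. A run of the automaton of $\Delta$ changes state at finitely many positions, and all letters between them must allow it to stay in its state. Each coordinate then follows the thread of the position at which it was appended. Thus the runs from the empty tuple to a tuple of length $l$ select exactly the increasing tuples of vertices that induce $\Delta$.

By induction, $\mathit{Past}_q$ says that some run from the empty tuple is in state $q$ just before the current position. Likewise, $\mathit{Fut}_q$ says that some run starting in $q$ just after the current position reaches length $l$. Hence $\mathit{Occ}_{\Delta,i}$ holds exactly at the $i$-th members of increasing tuples inducing $\Delta$. The claim follows, since a violation of (S2) or of $K$-transitivity involves at most $g$ vertices, and so does a vertex with its witnesses. \qed
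\end{proof}

\subsection{Termination of the Procedure}

\begin{theorem}[Termination]\label{thm:termination}
On every instance, the procedure of Sect.~\ref{sec:procedure} terminates and uses at most doubly exponential space.
\end{theorem}
\begin{proof}
In terms of the input length, $m$ is polynomial, $|\Gamma|$, $e$, and $g$ are at most exponential, and $N$ is at most doubly exponential. There are at most $g|\Gamma|^g2^{g^2}$ diagrams, and each automaton has at most $(N+2)^g$ states. Both numbers are at most doubly exponential.

Represent each of the formulae $\mathit{Th}_a$, $\mathit{Past}_q$, and $\mathit{Fut}_q$ by a new propositional variable, and assert its defining equivalence at every position. Then $\Theta$ can be written down in doubly exponential time. Step 4 takes space polynomial in its length. \qed
\end{proof}

\subsection{Correctness of the Procedure}

We have to show that bounding the width loses no satisfiable specification. Fix a $K$-transitive $\Sigma$-graph $G$ with edge relation $r$. Call a number \emph{small} if it is bounded by a fixed polynomial in $2^me|\Gamma|$. By Lemma~\ref{lem:cells} we may assume that the cells of $G$ have small size. We shall build from $G$ a graph $H$ whose width is exponential in a small number.

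Choose a linear order $<$ on the cells such that no edge leads to an earlier cell. For vertices, $x<y$ means that the cell of $x$ precedes that of $y$. Fix phases, and choose witnesses for every vertex. A demand of $x$ is \emph{external} if its witness lies outside the cell of $x$. The \emph{sort} of $x$ records its colour, its period and phase (or that its cell is trivial), and which of its demands are external. The number $\sigma$ of sorts is small. From now on, witnesses are always taken inside or outside the cell as the sort prescribes.

Two vertices $u,w$, possibly equal, are \emph{linked} if $(\col(u),\perp,\col(w))$ is not allowed. This relation is symmetric and depends only on the sorts. If $u<w$ are linked, then $(u,w)\in r$ by (S2), and we call this edge \emph{forced}. A cell is \emph{rigid} if it contains linked vertices $u,w$, possibly equal.

\subsubsection{Inner and outer cells.}
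For a pair of sorts $\tau=(\alpha,\beta)$, a \emph{$\tau$-cell} is a cell in which both sorts occur. For $\tau$-cells $C<D$, write $C\tl_\tau D$ if some cell strictly between them contains a vertex linked to the vertices of sort $\beta$. This relation is transitive, and it persists if $C$ is replaced by an earlier $\tau$-cell or $D$ by a later one. Write $C\ll_\tau D$ if a $\tl_\tau$-chain of $e$ steps leads from $C$ to $D$.

\begin{lemma}\label{lem:transport}
Let $\tau=(\alpha,\beta)$ and $C\ll_\tau D$, and let $x\in C$ and $x'\in D$ have sort $\alpha$. Then some walk from $x$ to $x'$ has length divisible by $e$ and uses only forced edges and edges inside cells.
\end{lemma}
\begin{proof}
Choose vertices $u_0,\dots,u_e$ of sort $\beta$ in the successive cells of the chain. Two forced edges lead from each $u_j$ to $u_{j+1}$, giving a walk of length $2e$. If $\alpha$ is a sort of trivial cells, then $x=u_0$ and $x'=u_e$.

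Otherwise $C$ and $D$ have the same period $d$. Add a walk from $x$ to $u_0$ in $C$ and one from $u_e$ to $x'$ in $D$. Sorts determine phases, so the sum of their lengths is divisible by $d$. The first can be lengthened by any sufficiently large multiple of $d$. Since $d$ divides $e$, we can make the sum divisible by $e$. \qed
\end{proof}

Put $h=e+m$. A $\tau$-cell is \emph{$\tau$-deep} if one $\tl_\tau$-chain of $h$ steps starts at it and another ends at it. A cell is \emph{inner} if, for every sort $\alpha$ occurring in it, it is $(\alpha,\beta)$-deep for some $\beta$. Otherwise it is \emph{outer}. An outer cell that is not rigid is \emph{free}.

We partition the vertices of free cells into \emph{gates}. Two of them lie in the same gate if they have the same sort and every vertex linked to them either precedes both or follows both.

\begin{lemma}\label{lem:outer}
The number of gates and the number of rigid outer cells are small.
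\end{lemma}
\begin{proof}
For each $\tau$ and each $j<h$, form the \emph{group} of $\tau$-cells $C$ such that the longest $\tl_\tau$-chain starting at $C$ has exactly $j$ steps. Form similar groups for chains ending at $C$. There are at most $2h\sigma^2$ groups, and no two members of a group for $\tau$ are related by $\tl_\tau$. If a sort $\beta$ occurs in an outer cell, then this cell belongs to a group for some pair $(\alpha,\beta)$.

Let $u,u'$ have sort $\beta$ and lie in free cells of the same group for $(\alpha,\beta)$. A vertex linked to them lies neither in their cells nor between their cells. So $u$ and $u'$ are in the same gate, and there are at most as many gates as groups.

Now let $C$ be an outer cell with linked vertices $u,w$, and let $\beta$ be the sort of $u$. Take a group for some $\tau=(\alpha,\beta)$ that contains $C$. If it had members $C'<C<C''$, then $w$ would give $C'\tl_\tau C''$. So $C$ is the first or the last member of this group. \qed
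\end{proof}

\subsubsection{Anchors.}
We next choose cells that will supply witnesses in place of the inner cells. Each $\tau$ for which there is a $\tau$-deep cell has an \emph{upper end} and a \emph{lower end}. We describe the upper end; the lower one is treated dually. The upper end is \emph{open} if for every $\tau$-deep $C$ there is a $\tau$-deep $D$ with $C\tl_\tau D$.

Suppose it is not open. Take a $\tau$-deep $C_0$ with no such $D$, and a chain $C_0\tl_\tau\dots\tl_\tau C_h$. Every $\tau$-deep cell $C$ precedes $C_1$, so $C\ll_\tau C_j$ for $e<j\leq h$. We call these $m$ cells $C_j$ the \emph{delegates} of the end. Let $Z_0$ consist of the rigid outer cells and the delegates of all ends that are not open.

For the open ends we use compactness. View $G$ as a first-order structure with $r$, $<$, and predicates for the sorts. Cells have bounded size, so all our assumptions on $G$ and all notions introduced above are first-order expressible. In particular, an elementary extension adds no vertex to an old cell and adds no rigid outer cell.

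Let the upper end of $\tau$ be open. For finitely many $\tau$-deep cells $C$, there are $m$ distinct $\tau$-deep cells $D$ satisfying $C\ll_\tau D$ for all of them. Hence there is an elementary chain $G=G_0,G_1,\dots$ in which, for $n\geq1$, the graph $G_n$ contains $m$ distinct $\tau$-deep cells $D$ with $C\ll_\tau D$ for \emph{all} $\tau$-deep cells $C$ of $G_{n-1}$. We arrange this, or its dual, for all open ends at once. These new cells are the delegates of their end at stage $n$, and $Z_n$ is the set of all of them. We replace $G$ by the union of the chain. If no end is open, as happens when $G$ is finite, we use only the stage $n=0$ and put $Z_1=\emptyset$.

The sets $Z_n$ are pairwise disjoint and of small size. Their members are called \emph{anchors}. By construction:
\begin{description}
\item[(A)] If $C$ is a $\tau$-deep cell of $G_n$, then $Z_0\cup Z_{n+1}$ contains $m$ cells $D$ with $C\ll_\tau D$ and $m$ cells $D$ with $D\ll_\tau C$.
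\end{description}

\subsubsection{The graph $H$.}
The vertex set of $H$ is a disjoint union of copies of cells of $G$. Its \emph{base} has one copy of each cell that is inner or is an anchor. For each stage $n$ there are also two \emph{layers of index $n$}, each with one copy of every free cell of $G_n$. Every cell has a copy, and only free cells have more than one. We write $\bar b$ for the vertex of $G$ copied by $b$, and give $b$ its colour. Let $Q_n$ be the set of vertices in the base copies of the cells in $Z_0\cup Z_n\cup Z_{n+1}$.

For a set $X$ of vertices of $G$ and $i\in\mathbb N$, define:
\begin{itemize}
\item $y\in\In(X,i)$ if $G$ has a walk from some $u\in X$ to $y$ with length in $\Lambda_i$;
\item $y\in\In^<(X,i)$ if there is such a walk with $u<y$;
\item $y\in\Out(X,i)$ if $G$ has a walk from $y$ to some $u\in X$ with length in $\Lambda_i$.
\end{itemize}
Let $\mathcal X_n$ consist of the gates, the colour classes of $G$, and the singletons $\{\bar z\}$ with $z\in Q_n$. The \emph{$n$-profile} of a vertex of $G$ records to which of the above sets it belongs, for $X\in\mathcal X_n$ and $i\in\mathbb N$. There are at most $e^2+e$ residuals, so a profile takes a small number of bits. Write $x\Rightarrow_n y$ if, for all $X\in\mathcal X_n$ and $i\in\mathbb N$,
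\begin{align*}
x\in\In(X,i+1)&\ \text{ implies }\ y\in\In^<(X,i),\\
y\in\Out(X,i+1)&\ \text{ implies }\ x\in\Out(X,i).
\end{align*}
This relation depends only on the two $n$-profiles. It holds whenever $(x,y)\in r$ and $x<y$.

Let $E$ consist of the pairs $(b,c)$ of the following four kinds:
\begin{description}
\item[(E1)] $b$ and $c$ lie in the same copy of a cell, and $(\bar b,\bar c)\in r$;
\item[(E2)] $(\bar b,\bar c)$ is a forced edge;
\item[(E3)] $\bar b<\bar c$ and $(\bar b,\bar c)\in r$, and for some $n$ one of $b,c$ lies in $Q_n$ while the other lies in $Q_n$ or in a layer of index $n$;
\item[(E4)] $\bar b<\bar c$, both vertices lie in the same layer, of index $n$, and $\bar b\Rightarrow_n\bar c$.
\end{description}
The edge relation of $H$ is the closure $\bigcup_{\ell\in\Lambda}E^\ell$, so $H$ is $K$-transitive. An edge of $E$ is \emph{local} if its two vertices lie in the same layer. A local edge is of kind (E1) or (E4), since a local edge of kind (E2) is also of kind (E4).

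Edges of kind (E4) need not correspond to edges of $G$. The next two lemmas control their effect.

\begin{lemma}\label{lem:local}
Suppose that an $E$-walk of length $\ell$ from $b$ to $c$ stays in one layer, of index $n$.
\begin{itemize}
\item[(i)] For all $X\in\mathcal X_n$ and $i\in\mathbb N$, $\bar b\in\In(X,i+\ell)$ implies $\bar c\in\In(X,i)$, and $\bar c\in\Out(X,i+\ell)$ implies $\bar b\in\Out(X,i)$.
\item[(ii)] If $\ell\in\Lambda$ and $\bar b<\bar c$, then $\bar b\Rightarrow_n\bar c$.
\end{itemize}
\end{lemma}
\begin{proof}
Statement (i) holds for single edges of kinds (E1) and (E4), and follows by induction on $\ell$.

If $\bar b<\bar c$, the walk contains an edge of kind (E4). That edge yields membership in $\In^<$ rather than just $\In$, and subsequent edges preserve this. So the first conclusion of (i) improves to $\bar c\in\In^<(X,i)$. For $\ell\in\Lambda$, \eqref{eq:subst} gives $\Lambda_{i+1}\subseteq\Lambda_{i+\ell}$. Hence $\In(X,i+1)\subseteq\In(X,i+\ell)$ and $\Out(X,i+1)\subseteq\Out(X,i+\ell)$, which proves (ii). \qed
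\end{proof}

\begin{lemma}\label{lem:nonlocal}
If an $E$-walk from $b$ to $c$ has length in $\Lambda$ and contains a nonlocal edge, then $(\bar b,\bar c)\in r$.
\end{lemma}
\begin{proof}
Call an $E$-walk of length $\ell$ from $b$ to $c$ \emph{sound} if, whenever $\ell\in\Lambda_i$, the graph $G$ has a walk from $\bar b$ to $\bar c$ with length in $\Lambda_i$. We show that every walk with a nonlocal edge is sound. The lemma is then the case $i=0$.

A concatenation of sound walks is sound: replace the parts by walks of $G$ one at a time, keeping the total length in $\Lambda_i$. So it suffices to consider a walk made of $\ell_1$ local edges from $b$ to $u$, one nonlocal edge $(u,w)$, and $\ell_2$ local edges from $w$ to $c$. Assume $\ell_1+1+\ell_2+i\in\Lambda$. Note that $\ell_1=0$ if $u$ is in the base, and $\ell_2=0$ if $w$ is. If both are in the base, the edge $(\bar u,\bar w)$ of $G$ is the required walk. Otherwise $(u,w)$ is of kind (E3) or (E2).

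Let $(u,w)$ be of kind (E3), with $u\in Q_n$ and $w$ in a layer of index $n$. Then $b=u$ and $\bar w\in\In(\{\bar u\},\ell_2+i)$. Lemma~\ref{lem:local}(i) gives $\bar c\in\In(\{\bar u\},i)$, as required. The case $w\in Q_n$ is dual, with $\Out$ in place of $\In$.

Let $(u,w)$ be of kind (E2). Let $X$ be the gate of $\bar u$ if $u$ is in a layer, and let $X=\{\bar u\}$ otherwise. Define $Y$ from $w$ in the same way. By the definition of gates, applied to one coordinate at a time, every pair in $X\times Y$ is a forced edge.

The walk of length $0$ shows that $\bar u\in\Out(X,\ell_1+1+\ell_2+i)$. By Lemma~\ref{lem:local}(i), or trivially if $\ell_1=0$, there is a walk in $G$ from $\bar b$ into $X$ of a length $j_1$ with $j_1+1+\ell_2+i\in\Lambda$. Therefore $\bar w\in\In(Y,j_1+1+\ell_2+i)$. In the same way we obtain a walk from $Y$ to $\bar c$ of a length $j_2$ with $j_1+1+j_2+i\in\Lambda$. A forced edge joins the two walks. \qed
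\end{proof}

\begin{lemma}\label{lem:model}
$H$ is a $\Sigma$-graph.
\end{lemma}
\begin{proof}
All edges of $E$ other than those of kind (E1) lead to a copy of a strictly later cell. So $H$ has no edge to a copy of an earlier cell and none between different copies of one cell. Since $G$ is $K$-transitive, each copy of a cell induces in $H$ the same graph as its original. This gives (S1), and (S2) within a copy.

Let $b$ and $c$ lie in different copies. If these are copies of the same cell, that cell is not rigid, so the pattern $\perp$ is allowed. Otherwise assume $\bar b<\bar c$. If $\pat(b,c)=\perp$, then $\bar b$ and $\bar c$ are not linked, by (E2), and the pattern is allowed. If $\pat(b,c)={\to}$, then Lemmas~\ref{lem:local} and~\ref{lem:nonlocal} give $(\bar b,\bar c)\in r$ or $\bar b\Rightarrow_n\bar c$ for some $n$. In the first case the triple occurs in $G$. In the second, let $X$ be the colour class of $\bar b$. Then $\bar b\in\In(X,1)$, so $\bar c\in\In^<(X,0)$. Thus $G$ has an edge $(u,\bar c)$ with $u\in X$ and $u<\bar c$, and again the triple occurs in $G$. This proves (S2).

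For (S3), fix $b$. Call $b$ \emph{active at stage $n$} if it lies in a layer of index $n$ or in the base copy of a cell in $Z_n$. Take witnesses of $\bar b$ in $G$. If $b$ is active at stage $n$, take them in $G_n$. We treat separately the demands that are not external and the external demands with patterns $\perp$, $\to$, and $\leftarrow$. No external demand has pattern $\leftrightarrow$, and witnesses from different categories will automatically be distinct.

For a witness in the cell of $\bar b$, use its copy in the cell of $b$. For an external witness $y$ with pattern $\perp$, use a copy of $y$ that does not share a layer with $b$. There is one, since $y$ has a copy in the base or copies in two layers. By Lemma~\ref{lem:nonlocal}, the pattern is still $\perp$.

Consider the external demands with pattern $\to$, and suppose first that $b$ is active at stage $n$. Let $y$ be the witness of such a demand.
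\begin{itemize}
\item If the cell of $y$ is rigid and outer, use the base copy of $y$. It lies in $Q_n$, so (E3) provides the edge.
\item If the cell of $y$ is free and $b$ lies in a layer, use the copy of $y$ in that layer and (E4). If the cell is free and $b$ lies in the base, then $b\in Q_n$; use a copy of $y$ in a layer of index $n$ and (E3).
\item If the cell $C$ of $y$ is inner, let $\alpha$ be the sort of $y$, and choose $\tau=(\alpha,\beta)$ such that $C$ is $\tau$-deep. Each of the $m$ cells $D$ with $C\ll_\tau D$ given by (A) contains a vertex $y'$ of sort $\alpha$. Lemma~\ref{lem:transport} and $K$-transitivity give $(\bar b,y')\in r$. So (E3) provides an edge from $b$ to the base copy of $y'$.
\end{itemize}
The vertices used in the first two cases are distinct. Each demand in the third case has $m$ candidates, so these demands can then be served one at a time by unused vertices.

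Suppose now that $b$ is not active at any stage. Then the cell of $\bar b$ is inner. By (A) and Lemma~\ref{lem:transport}, a walk of length divisible by $e$ leads from $\bar b$ to a vertex of the same sort in an anchor. Let $b'$ be the base copy of that vertex. Choosing a copy of each intermediate cell, we lift this walk to an $E$-walk from $b$ to $b'$ with edges of kinds (E1) and (E2). The vertex $b'$ is active and has the same external demands as $b$. As $H$ is $K$-transitive, the witnesses just found for the external $\to$-demands of $b'$ also serve $b$.

The external demands with pattern $\leftarrow$ are treated dually. \qed
\end{proof}

\begin{lemma}\label{lem:narrow}
The width of $H$ is at most $2^p$ for a small number $p$.
\end{lemma}
\begin{proof}
We first assign levels to the cells. For an open end $\varepsilon$ and $n\geq1$, let $D^\varepsilon_n$ be the first of its delegates at stage $n$ if $\varepsilon$ is an upper end, and the last otherwise. If $C$ is a cell of $G_n$, then all $D^\varepsilon_j$ with $j>n$ lie strictly on one side of $C$. To see this, let $\varepsilon$ be the upper end of $\tau$. If $C\leq D$ for some $\tau$-deep $D$, then $G_n$ contains such a $D$ by elementarity, and all these delegates follow $C$. Otherwise they all precede $C$, because they are $\tau$-deep.

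The \emph{level} of a cell $C$ is the least $n$ such that, for each open end $\varepsilon$, all $D^\varepsilon_j$ with $j>n$ lie strictly on one side of $C$. The cells in $Z_n$ have level $n$. A cell $D$ of level $n\geq1$ lies weakly between $D^\varepsilon_n$ and $D^\varepsilon_{n+1}$ for some $\varepsilon$. Fix one such $\varepsilon$ and call it the \emph{end of $D$}. If $C$ has smaller level than $D$, then $D$ lies on the same side of $C$ as all sufficiently late $D^\varepsilon_j$. Hence:
\begin{description}
\item[(B)] If $C$ has smaller level than $D$, then the order between $C$ and $D$ depends only on $C$ and the end of $D$.
\end{description}

Order the vertices of $H$ in consecutive \emph{blocks} $0,1,\dots$. Block $n$ lists first the base copies of the cells of level $n$, and then the two layers of index $n$, one after the other. Within each of these three parts, cells are listed according to $<$, and the vertices of a cell are consecutive. Call this order $\prec$.

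Fix a vertex $t$, in block $n$. Let $L=\{x:x\prec t\}$ and $R=\{y:y\succeq t\}$. Let $T$ be the cell of $H$ containing $t$. Let $M$ be the layer containing $t$, or $\emptyset$ if $t$ is in the base. A \emph{rectangle} is a subset of $E$ of the form $X\times Y$. We claim that a small number of rectangles covers all nonlocal edges that join $L$ and $R$, in either direction, or have a vertex in $M$.
\begin{enumerate}
\item For each $z\in T\cup Q_{n-1}\cup Q_n$, where $Q_{-1}=\emptyset$, take the rectangle of all $E$-edges leaving $z$ and that of all $E$-edges entering $z$. This covers the relevant edges of kind (E1). Consider an edge given by (E3) with index $j$. Either it meets the base copy of a cell in $Z_0$, and so meets $Q_n$, or it lies within blocks $j$ and $j+1$. In the latter case it is relevant only if $j\in\{n-1,n\}$, and it meets $Q_j$. So kind (E3) is covered too.
\item For each gate, the edges of kind (E2) that enter layer copies of its members form a rectangle, and so do those that leave them. This covers all edges of kind (E2) that meet a layer.
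\item There remain the edges of kind (E2) between base vertices $x\in L\setminus T$ and $y\in R\setminus T$. If both have level $n$, then $\bar x<\bar y$. Otherwise $x$ has smaller level than $y$, and (B) applies. Classify the vertices $y$ by their colour, by the end of their cell (if it has one), and by whether their level is $n$. The vertices in a class have the same edges of kind (E2) from and to each such $x$. So two rectangles for each class suffice.
\end{enumerate}
This proves the claim.

The \emph{trace} of a vertex $x\in L\setminus T$ records two bits for each chosen rectangle $X\times Y$ and each residual $\Lambda_i$. They say whether some $E$-walk from $x$ into $X$ has length in $\Lambda_i$, and whether some $E$-walk from $Y$ to $x$ has length in $\Lambda_i$. The trace also records whether $x\in M$, and the $n$-profile of $\bar x$. A trace takes a small number of bits, and $T$ has small size. It therefore suffices to prove that vertices $x,x'\in L\setminus T$ with the same trace satisfy $x\equiv_t x'$.

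Let $y\in R$, and take an $E$-walk with length in $\Lambda$ from $x$ to $y$ or from $y$ to $x$. Suppose that it uses an edge of a chosen rectangle $X\times Y$. If it starts at $x$, let $i$ be the number of its edges from that edge onwards. The preceding part has length in $\Lambda_i$, so we can replace it by a walk from $x'$ into $X$ with length in $\Lambda_i$, and continue through the rectangle. This shows that $(x',y)$ is an edge of $H$. Dually, if the walk ends at $x$, then $(y,x')$ is an edge of $H$.

Suppose that the walk uses no chosen rectangle. It has an edge joining $L$ and $R$, which must be local and hence lies in $M$. None of its nonlocal edges can meet $M$, so the whole walk lies in $M$. As $x\notin T$, we have $\bar x<\bar y$, so the walk leads from $x$ to $y$. Lemma~\ref{lem:local}(ii) gives $\bar x\Rightarrow_n\bar y$. Now $x'\in M$, $\bar x'<\bar y$, and $\bar x'$ has the same $n$-profile as $\bar x$. So $(x',y)$ is an edge of kind (E4).

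Exchanging $x$ and $x'$, we conclude that $\pat(x,y)=\pat(x',y)$. \qed
\end{proof}

If $G$ is finite, then $H$ has just two layers and is finite as well. Lemmas~\ref{lem:model} and~\ref{lem:narrow} therefore give the following result.

\begin{theorem}[Bounded width]\label{thm:width}
There is a constant $c_0$ such that, for every $K$ and every specification $\Sigma$ of rank $m\geq1$, if there is a $K$-transitive $\Sigma$-graph, then there is one of width at most $2^{(2^me|\Gamma|)^{c_0}}$. If the first graph is finite, the second can be taken finite.
\end{theorem}

\begin{theorem}\label{thm:main}
The following problems are in \EES, where the finite set $K$ of integers $k\geq2$ is part of the input.
\begin{itemize}
\item[(i)] Entailment and finite entailment of a formula $xPy$, with $P$ in $\LS$, from premises $B=\one$, with $B$ simple, and the premises $\rr^k\subseteq\rr$, $k\in K$, for one variable $\rr$.
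\item[(ii)] Satisfiability and finite satisfiability of an $\FO$-sentence, with equality and any unary and binary predicates, over structures in which one distinguished relation is $K$-transitive.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:translation} it suffices to prove (ii). By Lemma~\ref{lem:spec}, the sentence has a model with $\rr$ $K$-transitive if and only if there is a $K$-transitive $\Sigma$-graph. If there is one, then Theorem~\ref{thm:width} gives one of width at most $N$, and $\Theta$ is satisfiable by Lemmas~\ref{lem:words} and~\ref{lem:theta}. Conversely, every model of $\Theta$ encodes a $K$-transitive $\Sigma$-graph, by Lemma~\ref{lem:theta}. Each of these steps preserves finiteness. The space bound is Theorem~\ref{thm:termination}. \qed
\end{proof}

\section{Further Premises}\label{sec:further}

Call a variable $\rs\neq\rr$ \emph{modal} in an instance if it occurs only as the whole left subterm, $\rs$ or $\rs\conv$, of compositions. Inclusions for modal variables can be eliminated by the technique of Demri and de Nivelle \cite{DN05}.

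\begin{corollary}\label{cor:modal}
Theorem~\ref{thm:main}(i) remains true if we add any finite set of premises $\rs^k\subseteq\rs$, with $k\geq2$ written in unary, for any number of modal variables $\rs$.
\end{corollary}
\begin{proof}
Up to exchanging $x$ and $y$, a modal variable $\rs$ occurs in the sentence of Lemma~\ref{lem:translation} only in subformulae $\exists y\,(S(x,y)\wedge\chi(y))$, where $S(x,y)$ is $\rs(x,y)$ or $\rs(y,x)$. Define $\Lambda$ and $e$ from the exponents prescribed for $\rs$. For each such subformula take new unary predicates $u_i$, identifying $u_i$ with $u_{i+e}$ for $i\geq e^2$. Add the universal closures of
\begin{gather*}
\chi(x)\to u_i(x)\quad(i\in\Lambda),\qquad S(x,y)\wedge u_{i+1}(y)\to u_i(x)\quad(i\in\mathbb N),\\
u_0(x)\to\exists y\,(S(x,y)\wedge\chi(y)),
\end{gather*}
and drop the premises on $\rs$. The new sentence has polynomial size.

If $\rs$ satisfies its premises, the added axioms hold when $u_i(x)$ means that some $S$-walk with length in $\Lambda_i$ leads from $x$ to an element satisfying $\chi$. Conversely, the axioms imply that such a walk with length in $\Lambda$ exists only if one of length $1$ does. By induction, replacing each of these variables by its closure preserves the truth values of all the subformulae in question, and hence that of the original sentence. \qed
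\end{proof}

The next theorem shows that the restriction to modal variables cannot be dropped, and that converse cannot be admitted in the inclusions. Part (i) is a direct consequence of known results. Part (ii) codes labels by oriented paths, a device familiar from the study of graph homomorphisms (see \cite{FV98}).

\begin{theorem}\label{thm:undec}
Entailment and finite entailment of $\LS$-formulae from premises $B=\one$, with $B$ simple, are undecidable in the presence of either of the following:
\begin{itemize}
\item[(i)] the premises $\rr^k\subseteq\rr$ and $\rs^l\subseteq\rs$, for distinct variables $\rr,\rs$ and any fixed $k,l\geq2$;
\item[(ii)] a certain fixed finite set of premises $W\subseteq\rr$, where each $W$ is a composition of copies of $\rr$ and $\rr\conv$.
\end{itemize}
\end{theorem}
\begin{proof}
As in Lemma~\ref{lem:translation}, it suffices to show that satisfiability and finite satisfiability of $\FO$ are undecidable under these premises.

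(i) Both problems are undecidable for $\FO$ with two transitive relations \cite{Kie05,PT20}. A reflexive relation $r$ satisfies $r^k\subseteq r$ if and only if it is a preorder. The transitive relations are exactly those of the form $r(x,y)\wedge(x\neq y\vee u(x))$, where $r$ is a preorder and $u(x)$ holds whenever $r(x,y)\wedge r(y,x)$ for some $y\neq x$. Reflexivity and the condition on $u$ are expressible in $\FO$, which gives the reduction.

(ii) A \emph{label} is an element $\lambda$ of $\mathbb Z_4^2$, and $|\lambda|\in\{0,1\}$ is the parity of the sum of its coordinates. Choose distinct numbers $h_\lambda\in\{3,\dots,18\}$, and put
\[
U_\lambda=\rr^{\,h_\lambda-|\lambda|}\comp\rr\conv\comp\rr^{\,20-h_\lambda},\qquad V_\lambda=U_\lambda\comp U_\lambda\conv ,
\]
with the converse distributed over the factors. For every even label $\lambda$ and all perpendicular vectors $a,b\in\{(\pm1,0),(0,\pm1)\}$, take the premise
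\begin{equation}\label{eq:square}
V_\lambda\comp\rr\comp V_{\lambda+a}\comp\rr\conv\comp V_{\lambda+a+b}\comp\rr\comp V_{\lambda+b}\ \subseteq\ \rr .
\end{equation}

Labels and dominoes will be represented by unary predicates. Two labelled elements of opposite parity are \emph{neighbours} if $\rr$ leads from the even one to the odd one. For a domino system $\mathcal D$, let $\varphi_{\mathcal D}$ be an $\FO$-sentence saying that:
\begin{itemize}
\item some element is labelled, and each labelled element has exactly one label and exactly one domino;
\item each element with label $\lambda$ is in the domain of $U_\lambda$ and has neighbours with labels $\lambda+(1,0)$ and $\lambda+(0,1)$;
\item all such neighbours carry dominoes that match its own, horizontally and vertically respectively.
\end{itemize}
By the theorem of Gurevich and Koryakov, the systems that do not tile $\mathbb N^2$ are recursively inseparable from those that have a periodic tiling (see \cite[Sect.~3.1]{BGG97}). So we show that a model of $\varphi_{\mathcal D}$ and \eqref{eq:square} yields a tiling, and that a periodic tiling yields a finite model.

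In a model, choose a labelled element $x_{0,0}$. Choose $x_{i+1,0}$ as a right neighbour of $x_{i,0}$, and $x_{i,j+1}$ as an upper neighbour of $x_{i,j}$, directions being read from the labels. Each element with label $\lambda$ is related to itself by $V_\lambda$. Suppose that $x_{i,j}$ and $x_{i+1,j}$ are neighbours. Apply \eqref{eq:square} to the path $x_{i,j+1},x_{i,j},x_{i+1,j},x_{i+1,j+1}$, read from its even end. It shows that $x_{i,j+1}$ and $x_{i+1,j+1}$ are neighbours too. By induction on $j$, the dominoes of the $x_{i,j}$ form a tiling.

Conversely, a periodic tiling gives a tiled torus whose side lengths are divisible by $4$. Label its points by their coordinates modulo $4$, and direct every grid edge from its even to its odd point. To each point with label $\lambda$ attach a path of new, unlabelled vertices spelling $U_\lambda$. This finite structure satisfies $\varphi_{\mathcal D}$. Give a point with label $\lambda$ the \emph{height} $|\lambda|$, and extend heights so that every edge rises by $1$. A path attached at label $\lambda$ ascends to height $h_\lambda$, descends one step, and ascends to the maximal height $19$.

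We claim that any walk spelling $U_\lambda$ from a vertex of height $|\lambda|$ is the path attached to a point with label $\lambda$. After its first ascent the walk stays at heights at least $2$, and hence in one attached path, say for label $\kappa$. It ends at the top of that path. The second ascent of the path begins at a vertex of height at least $2$ without in-neighbours. So the first ascent of the walk ends on the first ascent of the path, which gives $h_\lambda\leq h_\kappa$. For the same reason the second ascent of the walk lies on the second ascent of the path, which gives $h_\lambda\geq h_\kappa$. Thus $\kappa=\lambda$, and the two ascents of the walk are those of the path.

It follows that a walk spelling $V_\lambda$ from height $|\lambda|$ starts and ends at the same point, which has label $\lambda$. A walk spelling the left side of \eqref{eq:square} climbs by $19$, so it starts at height $0$. It therefore visits four successively adjacent points of the torus with labels $\lambda$, $\lambda+a$, $\lambda+a+b$, and $\lambda+b$. These are the corners of a unit square, so an edge leads from the first to the last. Hence \eqref{eq:square} holds. \qed
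\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

The premises proposed in \cite{CNO18}, namely Boolean inclusions with converse and identity, transitivity, and $\rr^3\subseteq\rr$, can be decided by one procedure, together with all inclusions $\rr^k\subseteq\rr$. The condition is that at most one variable with such inclusions is used other than as a modality. By Theorem~\ref{thm:undec}, this condition cannot simply be dropped.

We have proved no matching lower bound, and we have not given a terminating dual tableau for $\LS$. Theorem~\ref{thm:width} may help in designing a blocking condition for one. It would also be of interest to classify the single premises $W\subseteq\rr$ with converse for which entailment stays decidable, beginning with $\rr\comp\rr\conv\comp\rr\subseteq\rr$.

\begin{thebibliography}{20}

\bibitem{BGG97} E. B\"orger, E. Gr\"adel, Y. Gurevich.
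\newblock {\em The Classical Decision Problem}. Springer, 1997.

\bibitem{CGN14} D. Cantone, J. Goli\'nska-Pilarek, M. Nicolosi-Asmundo.
\newblock A relational dual tableau decision procedure for multimodal and description logics.
\newblock In: {\em Hybrid Artificial Intelligence Systems (HAIS 2014)}, Springer, 2014.

\bibitem{CNO11} D. Cantone, M. Nicolosi Asmundo, E. Or{\l}owska.
\newblock Dual tableau-based decision procedures for relational logics with restricted composition operator.
\newblock {\em Journal of Applied Non-Classical Logics} 21(2):177--200, 2011.

\bibitem{CNO18} D. Cantone, M. Nicolosi Asmundo, E. Or{\l}owska.
\newblock A dual tableau-based decision procedure for a relational logic with the universal relation (extended version).
\newblock arXiv:1802.07508, 2018.

\bibitem{DN05} S. Demri, H. de Nivelle.
\newblock Deciding regular grammar logics with converse through first-order logic.
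\newblock {\em Journal of Logic, Language and Information} 14(3):289--329, 2005.

\bibitem{DOV99} S. Demri, E. Or{\l}owska, D. Vakarelov.
\newblock Indiscernibility and complementarity relations in information systems.
\newblock In: {\em JFAK. Essays Dedicated to Johan van Benthem on the Occasion of his 50th Birthday}, Amsterdam University Press, 1999.

\bibitem{FV98} T. Feder, M. Y. Vardi.
\newblock The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory.
\newblock {\em SIAM Journal on Computing} 28(1):57--104, 1998.

\bibitem{FLOR23} T. Feller, T. S. Lyon, P. Ostropolski-Nalewaja, S. Rudolph.
\newblock Decidability of querying first-order theories via countermodels of finite width.
\newblock arXiv:2304.06348, 2023.

\bibitem{GHM14} J. Goli\'nska-Pilarek, T. Huuskonen, E. Mu\~noz-Velasco.
\newblock Relational dual tableau decision procedures and their applications to modal and intuitionistic logics.
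\newblock {\em Annals of Pure and Applied Logic} 165(2):409--427, 2014.

\bibitem{GKV97} E. Gr\"adel, P. G. Kolaitis, M. Y. Vardi.
\newblock On the decision problem for two-variable first-order logic.
\newblock {\em Bulletin of Symbolic Logic} 3(1):53--69, 1997.

\bibitem{Kie05} E. Kiero\'nski.
\newblock Results on the guarded fragment with equivalence or transitive relations.
\newblock In: {\em Computer Science Logic (CSL 2005)}, LNCS 3634, Springer, 2005.

\bibitem{Mic26} J. Michaliszyn.
\newblock Satisfiability in two-variable logic with transitivity and transitive closure.
\newblock arXiv:2612.26503, 2026.

\bibitem{OG11} E. Or{\l}owska, J. Goli\'nska-Pilarek.
\newblock {\em Dual Tableaux: Foundations, Methodology, Case Studies}. Springer, 2011.

\bibitem{PH05} I. Pratt-Hartmann.
\newblock Complexity of the two-variable fragment with counting quantifiers.
\newblock {\em Journal of Logic, Language and Information} 14(3):369--395, 2005.

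\bibitem{PH18} I. Pratt-Hartmann.
\newblock Finite satisfiability for two-variable, first-order logic with one transitive relation is decidable.
\newblock {\em Mathematical Logic Quarterly} 64(3):218--248, 2018.

\bibitem{PT20} I. Pratt-Hartmann, L. Tendera.
\newblock The fluted fragment with transitive relations.
\newblock arXiv:2006.11169, 2020.

\bibitem{Rab12} A. Rabinovich.
\newblock Temporal logics over linear time domains are in PSPACE.
\newblock {\em Information and Computation} 210:40--67, 2012.

\bibitem{SC85} A. P. Sistla, E. M. Clarke.
\newblock The complexity of propositional linear temporal logics.
\newblock {\em Journal of the ACM} 32(3):733--749, 1985.

\bibitem{ST18} W. Szwast, L. Tendera.
\newblock On the satisfiability problem for fragments of the two-variable logic with one transitive relation.
\newblock arXiv:1804.09447, 2018.

\bibitem{TG87} A. Tarski, S. Givant.
\newblock {\em A Formalization of Set Theory without Variables}. American Mathematical Society, 1987.

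\end{thebibliography}

\end{document}
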